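# A long story: Affine certificates of recursive feasibility can need exponentially many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong recursive feasibility (SRF) of robust model predictive control (MPC) asks only that some plan be feasible at the next time step. It is usually certified by a candidate plan that is affine in the current one. The cost of this restriction is studied for schemes with polyhedral constraints and a full-dimensional set of feasible states, allowing any horizon, terminal set and auxiliary variables. For every linear plant subject to all time-varying $d\times d$ perturbations of norm at most $\lambda$, with $d\ge2$, an affine certificate requires at least $d^{-1/2}(1-\lambda^2\nu^2)^{-(d-1)/2}$ inequalities. Here $\nu$ measures the part of the perturbation loop that the input cannot remove. The bound is sharp up to a polynomial factor for a class of fully actuated plants, on which SRF itself needs only $O(d)$ inequalities for fixed $\lambda<1$. A nearly exponential gap persists with one uncertain scalar. There are single-input plants of order $n_x$ for which, at any fixed fraction of a small-gain margin, SRF needs $O(n_x\ln n_x)$ inequalities and an affine certificate needs $\exp(n_x^{1-o(1)})$.

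## I. Introduction

A robust MPC controller must remain feasible under every admissible perturbation. The standard proof of this property builds the next plan from the current one, by shifting it and adding a feedback correction [2].

Parsi, Bartos, Srivastava, Gros and Smith [1] proposed to design robust MPC directly from the one-step nature of recursive feasibility. They give an exact condition for SRF [1, Thm. 2], in which the next plan merely has to exist. To obtain a design method, they then take that plan to be affine in the current one, with separate gains for each vertex of the perturbation set [1, Thm. 3], and apply Farkas' lemma. The online problem has the form of nominal MPC.

If the second condition fails, the designer can lengthen the horizon, enrich the terminal set, or pass to general linear constraints [1, Sec. VI-E]. This raises the question studied here: *if a small scheme satisfies SRF, how large must a scheme be before an affine candidate can prove it?*

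It is known that affine rules are conservative for a given two-stage problem [3] or a given inclusion between projected polytopes [4], and that verifying control invariance of a given polytope is coNP-complete [5]. These results leave room for a redesign of moderate size. Ahmadi and Jungers [6] show that the number of facets of a polytopic Lyapunov function cannot be bounded in terms of the dimension. Their polytopes lie in the state space, whereas the feasible set of MPC is a projection and can have exponentially many facets.

The closest work concerns symmetric extended formulations [7], [8]. In particular, a regular $k$-gon is the projection of a polytope with $O(\ln k)$ facets [9], but a lift respecting its rotations needs $k$ facets if $k$ is a prime power [10]. Those arguments use a group that permutes the facets. Here the plant is contractive, the input modifies its dynamics, and the candidate maps need not be invertible. The problem is also related to positive realization, where the eigenvalues of a single matrix bound the order from below [11].

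This work makes three contributions. First, a lower bound is proved for every plant with a full-block perturbation, and is shown to be sharp up to a polynomial factor on a fully actuated class. Second, for identical stabilizable subsystems whose scalar perturbation channels are coupled by a small full block and cannot be decoupled by the input, the logarithm of the required size is determined up to a constant factor and a logarithmic term. Third, a nearly exponential gap is proved for plants with one input and one uncertain parameter. The gap is never more than exponential, so the worst-case answer to the question is $2^{\Theta(m)}$ for an SRF scheme with $m$ inequalities.

### A. Notation

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|\cdot\|_*$ is the sum of the singular values. The set $\mathcal B_\lambda$ consists of the $n_p\times n_p$ matrices with $\|\Delta\|\le\lambda$. The largest spectral norm of an $r\times r$ submatrix of $V$ is $\|V\|_{[r]}$. For a random variable $\xi$, let $\xi_+=\max\{\xi,0\}$ and $\|\xi\|_{L_r}=(\mathbb E|\xi|^r)^{1/r}$. The letters $c,C$ denote positive absolute constants whose values may change. For $0\le\theta<1$, let
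$$M_d(\theta):=d^{-1/2}(1-\theta^2)^{-(d-1)/2}.$$

## II. Problem formulation

The plant is that of [1],
$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+B_p\Delta_kq_k+B_ww_k,\\
q_k&=D_xx_k+D_uu_k+D_ww_k,
\end{aligned}\tag{1}
$$
with $x_k\in\mathbb R^{n_x}$ and $q_k\in\mathbb R^{n_p}$. The perturbation $\Delta_k$ varies freely in $\mathcal P=\operatorname{co}\{\Delta^1,\dots,\Delta^{n_\Delta}\}$, and $w_k$ lies in a polytope $\mathcal W\ni0$. The pair $(x_k,u_k)$ must stay in a compact polytope $\mathcal C$ with the origin in its interior. A *nominal trajectory* is a solution of (1) with $\Delta_k=0$, $w_k=0$ and arbitrary inputs, without regard to $\mathcal C$.

The cost function plays no role in SRF, so a controller is identified with its constraints.

**Definition 1 (Scheme).** A scheme is a polyhedron
$$\mathbb P=\{s=(x,u,v)\mid Hs\le h,\ H_es=h_e\}$$
on which $(x,u)\in\mathcal C$, and whose projection $\mathbb X$ on the state has nonempty interior. Its *size* $m$ is the number of rows of $H$.

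Here $u$ is the applied input, and $v$ collects all other decision variables, such as later inputs or tube parameters. Variables and equalities are not counted. Since $\mathbb X$ is bounded and has interior, $m\ge2$. Write $x(s),u(s)$ for the components of $s$, and $q(s)=D_xx(s)+D_uu(s)$. The successor state in (1) is denoted by $x^+(s,\Delta,w)$.

**Definition 2 (SRF and affine certificates).** A scheme satisfies SRF if $x^+(s,\Delta,w)\in\mathbb X$ for all $s\in\mathbb P$, $\Delta\in\mathcal P$ and $w\in\mathcal W$. It has an *affine certificate* if, for each vertex $\Delta^j$ and each $w\in\mathcal W$, there is an affine map $T$ with
$$T\mathbb P\subseteq\mathbb P,\qquad x(Ts)=x^+(s,\Delta^j,w)\quad\forall s\in\mathbb P.\tag{2}$$
The smallest sizes of such schemes are $m_{\rm srf}$ and $m_{\rm aff}$, respectively, with the value $\infty$ if there is none.

The condition in [1, Thm. 3] yields an affine certificate. So does any argument that shifts the previous solution, adds affine corrections and appends an affine terminal law.

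The lower bounds use only $w=0$. Let $T^j$ be the corresponding maps in (2). Choose measurable convex weights with $\Delta=\sum_j\alpha_j(\Delta)\Delta^j$, for instance by triangulating $\mathcal P$. Then $T_\Delta:=\sum_j\alpha_j(\Delta)T^j$ satisfies
$$T_\Delta\mathbb P\subseteq\mathbb P,\qquad x(T_\Delta s)=Ax(s)+Bu(s)+B_p\Delta q(s)\quad\forall s\in\mathbb P.\tag{3}$$

## III. Small schemes satisfying SRF

This section collects two consequences of known constructions. The first uses affine interpolation on a simplex, as in [3], and limits the possible gap.

**Proposition 1.** $m_{\rm srf}\le m_{\rm aff}\le2^{m_{\rm srf}}$.

*Proof.* The first inequality follows from the convexity of $\mathbb X$. For the second, take an SRF scheme of size $m$. Its projection on $(x,u)$ is a polytope with vertices $y_1,\dots,y_k$. Their preimages are distinct faces of $\mathbb P$, so $k\le2^m$. The scheme
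$$\Big\{(x,u,\alpha)\ \Big|\ (x,u)=\sum_i\alpha_iy_i,\ \sum_i\alpha_i=1,\ \alpha\ge0\Big\}$$
has size $k$ and the same state-input pairs, so it satisfies SRF. It is a simplex. Given $\Delta^j$ and $w$, assign a feasible successor to each of its vertices and extend affinely. Since $x^+$ is affine in $s$, (2) holds. ∎

The second uses the theorem of Ben-Tal and Nemirovski [9]: for $0<\epsilon<1$, some polyhedron with at most $Ck\ln(2/\epsilon)$ inequalities projects onto a set between the balls of radii $1-\epsilon$ and $1$ in $\mathbb R^k$. For a gain $K$, put $A_K=A+BK$, $D_K=D_x+D_uK$ and $G_K(z)=D_K(zI-A_K)^{-1}B_p$.

**Proposition 2.**

(a) Let $\mathcal E\subseteq\mathcal C$ be a $k$-dimensional ellipsoid centered at the origin, whose projection $\mathcal E_x$ on the state has interior. If all successors of all pairs in $\mathcal E$ lie in $(1-\epsilon)\mathcal E_x$, where $0<\epsilon<1$, then $m_{\rm srf}\le Ck\ln(2/\epsilon)$.

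(b) Let $\mathcal W=\{0\}$, $\mathcal P\subseteq\mathcal B_{\bar\lambda}$ and $0<\rho<1$. If $A_K/\rho$ is Schur stable and $\bar\lambda\max_{|z|=\rho}\|G_K(z)\|<1$, then $m_{\rm srf}\le Cn_x\ln\frac2{1-\rho}$.

*Proof.* (a) By [9], there is a scheme of this size whose set of pairs $(x,u)$ lies between $(1-\epsilon)\mathcal E$ and $\mathcal E$. Every successor lies in $(1-\epsilon)\mathcal E_x\subseteq\mathbb X$.

(b) The bounded real lemma, applied to $(A_K/\rho,B_p/\rho,D_K)$, gives $P\succ0$ with
$$(A_K+B_p\Delta D_K)^\top P(A_K+B_p\Delta D_K)\preceq\rho^2P\quad\forall\Delta\in\mathcal B_{\bar\lambda}.$$
Apply (a) to $\{(x,Kx)\mid x^\top Px\le\eta\}$, which lies in $\mathcal C$ for small $\eta>0$. ∎

## IV. A necessary condition for affine certificates

All lower bounds rest on the following lemma. By Farkas' lemma, an affine self-map of $\mathbb P$ acts on the slacks through a nonnegative matrix. A composition of $k$ such maps is therefore described by at most $m^{k+1}$ sequences of constraint indices. If $m$ is small, these are too few to follow a random rotation of the state.

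**Lemma 1.** Let $\mathbb P$ be a polyhedron with $m$ inequalities, and let $f:\mathbb P\to\mathbb R^d$ be affine, bounded and not constant. Let $(T,R)$ be a random pair, where $T$ is a convex combination of finitely many fixed affine self-maps of $\mathbb P$ and $R$ is a bounded $d\times d$ matrix. Suppose that, for some $\theta>0$,
$$\mathbb E\big[R^\top f(Ts)\big]=\theta f(s)\qquad\forall s\in\mathbb P.\tag{4}$$
Then, for every $r\ge1$,
$$\theta^r\le m\,\mu_r,\qquad\mu_r:=\sup_{\|a\|=\|b\|=1}\mathbb E\,(a^\top Rb)_+^r.\tag{5}$$

*Proof.* *Nonnegative representation.* Let $\sigma(s)$ be the vector of those entries of $h-Hs$ that are bounded on $\mathbb P$. Let $\varphi$ be a bounded affine function on $\mathbb P$. By linear programming duality, $\varphi-\min_{\mathbb P}\varphi$ is a nonnegative combination of the slacks. All terms are nonnegative on $\mathbb P$, so only bounded slacks occur.

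Take a nonconstant coordinate $\varphi$ of $f$ and add the representations obtained for $\varphi$ and $-\varphi$. This shows that positive constants are also nonnegative combinations of the $\sigma_i$. Hence the same is true of every bounded nonnegative affine function on $\mathbb P$.

Apply this to the composition of each $\sigma_i$ with each fixed self-map, and take convex combinations. One obtains a random matrix $\Lambda\ge0$ and fixed vectors $f_i\in\mathbb R^d$ such that
$$\sigma(Ts)=\Lambda\sigma(s),\qquad f(s)=\sum_if_i\sigma_i(s)\qquad\forall s\in\mathbb P.$$

*Iteration.* Let $(T_t,R_t,\Lambda_t)$, $t=1,\dots,k$, be independent copies, and put $N_{ij}=\mathbb E[\Lambda_{ij}R]$. Using (4) $k$ times, and then independence,
$$
\begin{aligned}
\theta^kf(s)&=\mathbb E\big[R_1^\top\cdots R_k^\top f(T_k\cdots T_1s)\big]\\
&=\sum_{\mathbf i=(i_0,\dots,i_k)}N_{i_1i_0}^\top\cdots N_{i_ki_{k-1}}^\top f_{i_k}\,\sigma_{i_0}(s).
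\end{aligned}
$$
Choose deterministic unit vectors with $\|N_{ij}\|=a_{ij}^\top N_{ij}b_{ij}$. Then $\|N_{ij}\|\le\mathbb E[\Lambda_{ij}(a_{ij}^\top Rb_{ij})_+]$. Define
$$\pi_{\mathbf i}=\sigma_{i_0}(s)\prod_{t=1}^k[\Lambda_t]_{i_ti_{t-1}},\qquad \xi_{\mathbf i}=\prod_{t=1}^k\big(a_{i_ti_{t-1}}^\top R_t\,b_{i_ti_{t-1}}\big)_+ .$$
Independence gives
$$\theta^k\|f(s)\|\le\max_i\|f_i\|\ \mathbb E\sum_{\mathbf i}\pi_{\mathbf i}\xi_{\mathbf i}.$$

*Counting.* The weights $\pi_{\mathbf i}$ are nonnegative. Their sum is $\sum_i\sigma_i(T_k\cdots T_1s)$, which is at most $\bar\sigma:=\sup_{\mathbb P}\sum_i\sigma_i$ in every realization. Also $\mathbb E\,\xi_{\mathbf i}^r\le\mu_r^k$ for each $\mathbf i$. Therefore
$$\mathbb E\sum_{\mathbf i}\pi_{\mathbf i}\xi_{\mathbf i}\le\bar\sigma\,\mathbb E\max_{\mathbf i}\xi_{\mathbf i}\le\bar\sigma\,(m^{k+1}\mu_r^k)^{1/r}.$$
Fix $s$ with $f(s)\ne0$, take $k$-th roots and let $k\to\infty$. ∎

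To use the lemma, one needs an identity (4) that holds whatever inputs the scheme applies. Such identities are constructed in the next two sections.

## V. Full-block perturbations

### A. A lower bound for every plant

Let $d=n_p$. For $L\ge1$, let $\mathcal G_L$ be the affine set of sequences $(G_0,\dots,G_{L-1})$ of the form
$$G_l=D_xX_l+D_uU_l,\qquad X_{l+1}=AX_l+BU_l,\qquad X_0=B_p,$$
with arbitrary matrices $U_l$. These are the impulse responses of the perturbation loop that the input can produce. Define
$$\nu_L:=\frac1d\,\min_{\mathcal G_L}\ \max_{l<L}\|G_l\|_*.\tag{6}$$
Thus $\nu_L$ is the smallest achievable peak of the mean singular value. It vanishes exactly when the input can hide every perturbation from $q$ for $L$ steps.

**Theorem 1.** Let $d\ge2$ and $\mathcal P\supseteq\mathcal B_\lambda$ with $\lambda>0$. If a scheme of size $m$ has an affine certificate, then for every $L\ge1$,
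$$\lambda\nu_L<1\qquad\text{and}\qquad m\ge M_d(\lambda\nu_L).$$

*Proof.* Assume $\theta:=\lambda\nu_L>0$, since otherwise there is nothing to prove.

*Eliminating the input.* By duality for the distance from the origin to $\mathcal G_L$, there are matrices $V_l$ with
$$\sum_l\|V_l\|=1,\qquad\sum_l\operatorname{tr}(V_l^\top G_l)=d\nu_L\quad\text{on all of }\mathcal G_L.$$
If $(q_l)$ comes from a nominal trajectory with $x_0=0$, then adding $(q_la^\top)_l$ preserves $\mathcal G_L$ for every $a\in\mathbb R^d$. Hence $\sum_lV_l^\top q_l=0$. By linearity, there is a matrix $Z$ such that every nominal trajectory satisfies
$$\sum_lV_l^\top q_l=Zx_0,\qquad\text{where }\operatorname{tr}(ZB_p)=d\nu_L.$$
Let $T_0$ be the map in (3) for $\Delta=0$. Its iterates generate nominal trajectories, so
$$\sum_lV_l^\top q(T_0^ls)=Zx(s)\qquad\forall s\in\mathbb P.\tag{7}$$
Since $Z\ne0$ and $\mathbb X$ has interior, $q$ is not constant on $\mathbb P$. It is bounded because $\mathcal C$ is.

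*The random pair.* Let $O$ be a Haar distributed orthogonal matrix. Independently, draw an index $l$ with probability $\|V_l\|$. Put $T=T_0^l\circ T_{\lambda O}$ and $R=V_lO/\|V_l\|$. Recall that $\mathbb EO=0$ and $\mathbb E[O^\top YO]=(\operatorname{tr}Y/d)I$ for every $Y$. By (7) and (3),
$$\mathbb E[R^\top q(Ts)]=\mathbb E\big[O^\top Z\big(Ax(s)+Bu(s)+\lambda B_pOq(s)\big)\big]=\theta q(s).$$
Thus Lemma 1 applies with $f=q$.

*Moments.* Let $a,b$ be unit vectors. Given $l$, the variable $a^\top Rb$ is distributed as a factor in $[0,1]$ times one coordinate of a uniform unit vector in $\mathbb R^d$. With $(y)_k=y(y+1)\cdots(y+k-1)$, inequality (5) for $r=2k$ gives
$$\theta^{2k}\le\frac m2\,\frac{(1/2)_k}{(d/2)_k}.$$
This also holds for $k=0$, as $m\ge2$. Multiplying by $(d/2)_k\tau^k/k!$ and summing yields
$$\sum_{k\ge0}\frac{(d/2)_k}{k!}(\tau\theta^2)^k\le\frac m2(1-\tau)^{-1/2},\qquad0\le\tau<1.$$
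If $\theta\ge1$, the left side is at least $(1-\tau)^{-d/2}$, which is impossible as $\tau\to1$. So $\theta<1$, and the left side equals $(1-\tau\theta^2)^{-d/2}$. Take $1-\tau=(1-\theta^2)/d$. Then $1-\tau\theta^2\le(1-\theta^2)(1+1/d)$, and hence $m\ge2e^{-1/2}M_d(\theta)\ge M_d(\theta)$. ∎

### B. Sharpness

For $k\ge3$ and any acute angle, the sphere $S^k$ can be covered by caps of that angular radius so that no point is covered more than $400k\ln k$ times [12]. A cap of radius $\phi$ in $S^{d-1}$ has at least the area of its flat base, and hence normalized measure at least $\sin^{d-1}\phi/(2d)$. Thus, for $d\ge4$ and $0<\omega<1$, there are unit vectors $\psi_1,\dots,\psi_J$ with
$$\max_i\psi_i^\top y\ge\omega\|y\|\quad\forall y\in\mathbb R^d,\qquad J\le800\,d^{5/2}\ln d\ M_d(\omega).\tag{8}$$

**Theorem 2.** Consider $x^+=Ax+u+\Delta x$ in dimension $d\ge4$, with any $A$ and no additive disturbance. Let $\mathcal B_\lambda\subseteq\mathcal P\subseteq\mathcal B_{\bar\lambda}$ with $0<\lambda\le\bar\lambda<1$. Then
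$$M_d(\lambda)\le m_{\rm aff}\le800\,d^{5/2}\ln d\ M_d(\bar\lambda),\qquad m_{\rm srf}\le Cd\ln\frac2{1-\bar\lambda}.$$

*Proof.* Here $\nu_1=1$, so Theorem 1 gives the lower bound. Use (8) with $\omega=\bar\lambda$, and let
$$\mathbb P=\{(x,u)\mid u=-Ax,\ \psi_i^\top x\le\eta\ \ \forall i\}$$
with $\eta>0$ small. On $\mathbb P$ one has $\|x\|\le\eta/\bar\lambda$, so $\|x^+\|=\|\Delta x\|\le\eta$. Therefore $(x,u)\mapsto(\Delta x,-A\Delta x)$ is an affine certificate. The last bound is Proposition 2(a) for $\{(x,-Ax)\mid\|x\|\le\eta\}$. ∎

The polytope $\mathcal P$ can be chosen with $\bar\lambda$ arbitrarily close to $\lambda$. The horizon, the auxiliary variables and the vertex-dependent gains then save at most a polynomial factor over an explicit invariant polytope. For fixed $\lambda,\bar\lambda$ and growing $d$, the theorem gives $m_{\rm aff}=2^{\Omega(m_{\rm srf})}$. So Proposition 1 is optimal up to the constant in the exponent.

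### C. Networks of identical subsystems

Fix a subsystem of the form (1) with $n_p=1$, no additive disturbance and $(A,B)$ stabilizable. Let $\gamma^*$ be the infimum of the $H_\infty$ norm of $G_K$ over stabilizing gains. Form a network of $d$ copies, whose $d$ perturbation channels are coupled by one $d\times d$ matrix $\Delta_k\in\mathcal P$.

**Theorem 3.** Let $d\ge4$ and $\mathcal B_\lambda\subseteq\mathcal P\subseteq\mathcal B_{\bar\lambda}$ with $\lambda>0$. Let $\nu_L$ be the value of (6) for the subsystem.

(a) For every $L$, $\ \ln m_{\rm aff}\ge\frac12(d-1)\lambda^2\nu_L^2-\frac12\ln d$.

(b) There is $\beta>0$, depending only on the subsystem, such that $\ln m_{\rm aff}\le\beta(\bar\lambda^2d+\ln d)$ whenever $\bar\lambda\le1/\beta$.

(c) If $\bar\lambda\gamma^*<1$, then $m_{\rm srf}\le\beta'd$, where $\beta'$ depends only on the subsystem and $\bar\lambda$.

*Proof.* (a) If $(G_l)$ is a response of the network, then $(\operatorname{tr}G_l/d)$ is a response of the subsystem. Since $|\operatorname{tr}G_l|\le\|G_l\|_*$, the value of (6) for the network is at least $\nu_L$. Apply Theorem 1 and $-\ln(1-y)\ge y$.

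(b) Fix a stabilizing $K$. A Schur stable matrix contracts some polyhedral norm. So there are $E$ of full column rank and constants $\rho<1$, $\beta_1$ with
$$\|EA_Kx\|_\infty\le\rho\|Ex\|_\infty,\qquad|D_Kx|\le\beta_1\|Ex\|_\infty.$$
Let the columns of $X$ be the subsystem states, and impose $u=Kx$ in each copy. Then $q^\top=D_KX$ and $X^+=A_KX+B_p(\Delta q)^\top$.

Put $\beta_2=1+\beta_1\|EB_p\|_\infty/(1-\rho)$ and suppose $\omega:=\beta_2\bar\lambda\le1/2$. With the vectors in (8), impose $\|EX\psi_i\|_\infty\le\eta$ for all $i$. For small $\eta$ this is a scheme, and on it $\|q\|\le\beta_1\eta/\omega$. Hence
$$\|EX^+\psi_i\|_\infty\le\rho\eta+\|EB_p\|_\infty\bar\lambda\beta_1\eta/\omega\le\eta.$$
The closed-loop maps are therefore an affine certificate. The size is a fixed multiple of $J$, and $M_d(\omega)\le e^{\omega^2d}$.

(c) By continuity, some $K$ and $\rho<1$ satisfy the hypotheses of Proposition 2(b) for the subsystem. The same $\rho$ works for the network, whose transfer matrix is $G_KI_d$. ∎

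The scheme in (b) uses one gain and treats $\Delta q$ as a bounded additive disturbance. Suppose that $\nu_L>0$ for some $L$, and that the size $m$ is subexponential but exceeds a suitable fixed power of $d$. Then this elementary design tolerates a radius of order $\sqrt{\ln m/d}$, and no affine certificate improves on it by more than a factor depending on the subsystem. In contrast, SRF reaches every radius below $1/\gamma^*$ at linear size.

## VI. Interval perturbations

A polytope that closely approximates $\mathcal B_\lambda$ has many vertices. This section treats diagonal perturbations, as used in the example of [1], and shows that two vertices already cause a nearly exponential gap.

### A. A lower bound from test matrices

Fix $L\ge1$ and let $d=Ln_p$. Index the coordinates of $\mathbb R^d$ by pairs $i=(t,j)$ of a time $0\le t<L$ and a channel $1\le j\le n_p$.

**Definition 3 (Test matrix).** A matrix $V\in\mathbb R^{d\times d}$ is a test matrix if each column $V_i$, $i=(t,j)$, satisfies
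$$V_i^\top(q_L,\dots,q_{2L-1})=1$$
along every nominal trajectory that starts at time $t+1$ from $x_{t+1}=B_pe_j$.

The next estimate splits vectors into large and small entries, as in [13]. The bilinear form in two sign patterns resembles the forrelation statistic of [14].

**Lemma 2.** Let $S,S'$ be independent $d\times d$ diagonal matrices of independent uniform signs. For any $V\in\mathbb R^{d\times d}$, unit vectors $a,b$ and integer $1\le r\le d$,
$$\|a^\top S'VSb\|_{L_r}\le20\sqrt{\ln(5d)}\,\|V\|_{[r]}.$$

*Proof.* Let $\|y\|_{(r)}$ be the largest Euclidean norm of $r$ entries of $y$. Write $a=a'+a''$, where $a'$ keeps the $r$ entries of largest modulus. Then $|a'^\top S'y|\le\|y\|_{(r)}$. The numbers $r(a_i'')^2$ lie in $[0,1]$ and sum to at most $r$, so $\sum_i(a_i'')^2y_i^2\le\|y\|_{(r)}^2/r$. Khintchine's inequality gives
$$\|a^\top S'y\|_{L_k}\le\big(1+\sqrt{k/r}\big)\|y\|_{(r)}\qquad\forall k\ge1.\tag{9}$$
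Conditioning on $S$ and taking $k=r$ bounds the required norm by twice the $L_r$ norm of $\|VSb\|_{(r)}$.

Let $\mathcal N$ be a union of $\frac12$-nets of the unit spheres of all $r$-dimensional coordinate subspaces, with $|\mathcal N|\le(5d)^r$. Then $\|y\|_{(r)}\le2\max_{\psi\in\mathcal N}|\psi^\top y|$. Each $\psi\in\mathcal N$ satisfies $\|V^\top\psi\|_{(r)}\le\|V\|_{[r]}$. Apply (9) to $b^\top S(V^\top\psi)$ with $k=r\ln(5d)\ge r$. Since $|\mathcal N|^{1/k}\le e$,
$$\Big\|\max_{\psi\in\mathcal N}|\psi^\top VSb|\Big\|_{L_r}\le e\big(1+\sqrt{\ln(5d)}\big)\|V\|_{[r]}.$$
Finally, $4e(1+\sqrt{\ln(5d)})\le20\sqrt{\ln(5d)}$. ∎

**Theorem 4.** Let $\mathcal P$ contain all diagonal matrices with entries in $[-\lambda,\lambda]$, $\lambda>0$, and let $V$ be a test matrix. If a scheme of size $m$ has an affine certificate, then for every integer $1\le r\le d$,
$$\lambda^2\le20\,m^{1/r}\sqrt{\ln(5d)}\ \|V\|\,\|V\|_{[r]}.\tag{10}$$

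*Proof.* Let $S_0,\dots,S_{L-1}$ be independent $n_p\times n_p$ diagonal matrices of independent uniform signs. By (3), the map $\bar T=\mathbb E\,T_{\lambda S_0}$ preserves $\mathbb P$, and its iterates generate nominal trajectories. Define the bounded affine map
$$f(s)=\big(q(s),q(\bar Ts),\dots,q(\bar T^{L-1}s)\big).$$
The expression in Definition 3 does not depend on the inputs. By linearity, for each $i=(t,j)$ there is a vector $\zeta_i$ with
$$V_i^\top f(\bar T^{L-t-1}s)=\zeta_i^\top x(s)\quad\forall s\in\mathbb P,\qquad\zeta_i^\top B_pe_j=1.\tag{11}$$
Since $\zeta_i\ne0$ and $\mathbb X$ has interior, $f$ is not constant.

Let $s_0=s$ and $s_{t+1}=T_{\lambda S_t}s_t$. Put $Ts=s_L$, $S=\operatorname{diag}(S_0,\dots,S_{L-1})$ and $R=VS$. The conditional mean of $s_L$ given $S_0,\dots,S_t$ is $\bar T^{L-t-1}s_{t+1}$. Using (11), then (3) and the independence of $S_t$ from $s_t$,
$$
\begin{aligned}
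\mathbb E[R^\top f(Ts)]_i&=\mathbb E\big[[S_t]_{jj}\,\zeta_i^\top x(s_{t+1})\big]\\
&=\lambda\,\mathbb E[q(s_t)]_j=\lambda[f(s)]_i.
\end{aligned}
$$
So (4) holds with $\theta=\lambda$. If $(T',R')$ is an independent copy, it holds for the pair $(T'\circ T,\,R'R)$ with $\theta=\lambda^2$. Here $R'R=VS'VS$, and $\|V^\top a\|\le\|V\|$ for unit $a$. Lemmas 1 and 2 give (10). ∎

### B. One uncertain parameter

Let $n=2L$. Consider the following controllable, open-loop unstable plant of order $n_x=2n$, with scalar $u$ and scalar $\Delta$:
$$
\begin{aligned}
[x^+]_1&=2[x]_1+u,&[x^+]_{n+1}&=[x]_n+\Delta q,\\
[x^+]_i&=[x]_{i-1}\ \text{ otherwise},&q&=\textstyle\sum_{l=1}^ng_l[x]_{n+l}.
\end{aligned}\tag{12}
$$
Under $u=-2[x]_1$, the matrix $A_K$ is nilpotent and $G_K(z)=\sum_lg_lz^{-l}$.

**Theorem 5.** For every $L\ge2$, there are real $g_1,\dots,g_n$ with $\max_{|z|=1}|G_K(z)|=1$ such that the following holds. For every $0<\lambda<1$, the plant (12) with $\mathcal P=[-\lambda,\lambda]$ satisfies
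$$m_{\rm srf}\le Cn_x\ln\frac{n_x}{1-\lambda},\qquad m_{\rm aff}\ge\exp\Big(\frac{c\,\lambda^4n_x}{\ln^{11}n_x}\Big).$$

*Proof.* *Choice of the coefficients.* The following estimate is due to Rudelson and Vershynin [15, Sec. 3]. Take at most $L$ vectors $\phi_k\in\mathbb C^L$ with entries of modulus at most one, and independent uniform signs $\varepsilon_k$. If $\phi_{k,I}$ denotes restriction to an index set $I$, then for $1\le r\le L$,
$$\mathbb E\max_{|I|\le r}\Big\|\sum_k\varepsilon_k\phi_{k,I}\phi_{k,I}^*\Big\|\le C\sqrt r\,\ln^2L\ \max_{|I|\le r}\Big\|\sum_k\phi_{k,I}\phi_{k,I}^*\Big\|^{1/2}.\tag{13}$$
Let $\phi_k=(e^{2\pi\mathrm ikt/L})_{t=0}^{L-1}$, so that $\sum_{k=0}^{L-1}\phi_k\phi_k^*=LI$. Draw signs that are independent apart from the relations $\varepsilon_k=\varepsilon_{L-k}$. Then
$$\Gamma=\frac1L\sum_{k=0}^{L-1}\varepsilon_k\phi_k\phi_k^*$$
is a real orthogonal circulant matrix.

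Apply (13) separately to $k\le L/2$ and $k>L/2$. Every $r\times r$ submatrix lies in a principal submatrix of order at most $2r$, so $\mathbb E\|\Gamma\|_{[r]}\le C\sqrt{r/L}\,\ln^2L$. Sum $\sqrt{L/r}\,\|\Gamma\|_{[r]}$ over $r=L$ and the powers of two below $L$, and use monotonicity in $r$. This gives a realization with
$$\|\Gamma\|_{[r]}\le C\sqrt{r/L}\,\ln^3L\qquad\text{for all }1\le r\le L.\tag{14}$$

Write $\Gamma_{t't}=\gamma_{t'-t}$, where $\gamma$ has period $L$. Put
$$\kappa=\max_{|z|=1}\Big|\sum_{l=1}^{2L}\gamma_lz^{-l}\Big|,\qquad g_l=\gamma_l/\kappa.$$
At the $L$-th roots of unity, $\sum_{l=1}^L\gamma_lz^{-l}$ is an eigenvalue $\pm1$ of $\Gamma$. The Lebesgue constant for interpolation at these points is at most $C\ln L$. The sum over two periods is $1+z^{-L}$ times the sum over one, so $\kappa\le C\ln L$.

*Upper bound.* The maximum principle for $z^nG_K(z)$ gives $|G_K(z)|\le\rho^{-n}$ on $|z|=\rho<1$. Take $\rho=\lambda^{1/(2n)}$. Then $\lambda\rho^{-n}<1$ and $1-\rho\ge(1-\lambda)/(2n)$, so Proposition 2(b) applies.

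*Lower bound.* An input needs $n+1$ steps to reach $q$. For $0\le t,t'<L$, every nominal trajectory from $x_{t+1}=B_p$ therefore has
$$q_{L+t'}=g_{L+t'-t}=\Gamma_{t't}/\kappa.$$
The columns of $\Gamma$ are unit vectors, so $V=\kappa\Gamma$ is a test matrix, with $\|V\|=\kappa$.

Let a scheme of size $m$ have an affine certificate. If $\ln m>L$, the claim is immediate. Otherwise take $r=\lceil\ln m\rceil\le L$. Squaring (10) and using (14) gives
$$\lambda^4\le C\,\ln L\cdot\kappa^4\cdot\frac rL\ln^6L\le C\,\frac{r\ln^{11}L}{L}.$$
Since $r\le3\ln m$ and $n_x=4L$, the result follows. ∎

For these plants, affinely certified schemes of polynomial size tolerate only $\lambda\le n_x^{-1/4+o(1)}$.

### C. Discussion

*1) Source of the gap.* In all the comparisons above, a fixed linear gain robustly stabilizes the plant. The difficulty lies in proving recursive feasibility with polyhedral constraints and an affine candidate together. Dropping either requirement removes it, since an invariant ellipsoid has a linear candidate and its polyhedral approximation satisfies SRF. The lower bounds thus do not apply to conic schemes such as ellipsoidal tube MPC.

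*2) Limits of the results.* The proofs use time-varying multiplicative perturbations, and give no lower bound for purely additive disturbances. The coefficients in Theorem 5 come from a probabilistic argument. Neither the power of the logarithm nor the power of $\lambda$ in that theorem is claimed to be optimal.

## VII. Illustrative example

The small schemes of Proposition 2 use general linear constraints. The gap also occurs for plain constraint tightening with box constraints.

By Kashin's theorem [16], there is an absolute $c_0>0$ and, for each $d$, an orthogonal matrix $O$ with $\|y\|_1+\|Oy\|_1\ge c_0\sqrt d\,\|y\|$ for all $y\in\mathbb R^d$. Equivalently, with $Q=[-1,1]^d$, the sum $Q+O^\top Q$ contains the ball of radius $c_0\sqrt d$. For $d\ge2$, consider
$$x^+=2Ox+u+\Delta x,\qquad\|x\|_\infty\le\sqrt d,\quad\|u\|_\infty\le1,$$
with $\mathcal B_{c_0/5}\subseteq\mathcal P\subseteq\mathcal B_{c_0/4}$.

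Use nominal MPC with horizon two. Tighten the second input constraint to $\|\hat u_1\|_\infty\le2/3$ and the terminal set to $\{0\}$. The nominal successor then lies in $\frac13O^\top Q$, and
$$\mathbb X=\tfrac12O^\top Q+\tfrac16(O^\top)^2Q=\tfrac13O^\top Q+\tfrac16O^\top(Q+O^\top Q).$$
All predicted states have norm at most $\frac23\sqrt d$, so the state constraints are inactive. Moreover, $\|\Delta x\|\le c_0\sqrt d/6$ on $\mathbb X$. Hence $\Delta x$ lies in the last summand, and SRF holds for every $d$.

Now apply the offline design of [1] to the same plant, with horizon $N$ and terminal parameter $k'$. It produces an affinely certified scheme with $4d(N+k'+1)$ inequalities. By Theorem 1 with $\nu_1=1$, the design problem is infeasible unless
$$N+k'+1\ge\frac{1}{4d^{3/2}}\exp\Big(\frac{c_0^2(d-1)}{50}\Big).$$

The effect is already large in moderate dimension. Take $d=20$, $\lambda=0.95$ and $\bar\lambda=0.97$ in Theorem 2. Then $m_{\rm aff}>8\cdot10^8$. The construction of [9] uses 19 planar cones in a tree of depth five. With 14 inequalities per cone, its ratio of inner to outer radius is at least $\cos^5(\pi/32)>0.97$. Hence $m_{\rm srf}<300$.

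## VIII. Conclusions

Requiring an affine candidate can increase the size of a polyhedral robust MPC scheme exponentially, and never by more. For full-block perturbations, a lower bound was obtained for every plant in terms of its achievable impulse responses, and it is sharp up to a polynomial factor on a fully actuated class. A single uncertain scalar already causes a nearly exponential increase for suitable plants. The exact one-step condition of [1] can therefore hold at exponentially smaller size than its affine form. Obtaining this saving with polyhedral constraints requires feasibility proofs whose candidate is not affine in the previous plan.
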